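# Large Sample Theory of Vardi's Estimator when the Biasing Functions are Chosen Sequentially

Claude

*Autonomous unpublished manuscript*

Gill, Vardi and Wellner proved a functional central limit theorem for the nonparametric maximum likelihood estimator $\mathbb G_n$ of a distribution $G$ from a fixed finite number of biased samples. We allow every observation its own biasing function, chosen from a possibly infinite class by a rule that looks at the earlier data. Under domination, coverage, overlap and moment conditions, together with a Donsker condition, $\mathbb G_n$ is $\sqrt n$-consistent. If the empirical law of the chosen functions also has a connected nonrandom limit, then $\sqrt n(\mathbb G_n-G)$ converges to a Gaussian process and $\mathbb G_n$ is efficient. For finitely many samples the hypotheses reduce to the classical ones.

The condition on the size of the class is sharp. Suppose that the normalized biasing functions are uniformly bounded and that at least half of the observations are unbiased. Then the central limit theorem holds for all rules with a nonrandom limit if and only if the class is Donsker. Consistency holds for all rules if and only if it is Glivenko–Cantelli, and the worst-case rate is then its Rademacher complexity.

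The examples include adaptive umbrella sampling and the Gibbs sampler.

*AMS Subject Classifications:* Primary 62G05, 60F17. Secondary 62L05, 62G20, 60G42.

*Key Words and Phrases:* Selection bias, Vardi's estimator, sequential design, Donsker class.

## 1. Introduction: sequential biased sampling and Vardi's nonparametric MLE.

In the *sequential model* for biased sampling, $G$ is an unknown distribution on a standard Borel space $(\mathbf X,\mathbf B)$, and $\mathcal W$ is a known class of non-negative measurable functions with $0<G(w)\equiv\int w\,dG<\infty$. At time $t=1,\dots,n$ the experimenter picks $w_t\in\mathcal W$ in the light of the past, and observes $X_t$ with

$$P(X_t\in A\mid\mathcal A_{t-1})=G(1_Ap_t),\qquad p_t\equiv w_t/G(w_t).\tag{1.1}$$

Here $(\mathcal A_t)$ is a filtration, $X_t$ is $\mathcal A_t$-measurable, and $w_t(x)$ is $\mathcal A_{t-1}\otimes\mathbf B$-measurable. We call such a scheme a *design*. It may depend on $n$. The $s$-sample model of Vardi (1985) is the case in which $\mathcal W$ has $s$ elements and the $w_t$ are fixed in advance.

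For that model, Theorem 4.2 of Gill and Wellner (1986) gives a functional central limit theorem for the nonparametric maximum likelihood estimator (NPMLE); see also Gill, Vardi and Wellner (1988). The estimator is now widely used for Monte Carlo integration (Kong et al., 2003; Shirts and Chodera, 2008). Its theory has been extended to weights with unknown parameters by Gilbert (2000) and to Markov chain samples by Li et al. (2023). Finite-sample bounds are due to Clémençon and Laforgue (2022) and Micaletto (2026). All these papers have a finite list of samples specified beforehand.

Infinitely many weights, drawn independently, occur in random truncation (Woodroofe, 1985; de Uña-Álvarez and Van Keilegom, 2021). Adaptive allocation among finitely many distributions is studied by Tan (2017) and Predescu et al. (2021). In adaptive importance sampling the family is infinite, but the normalizing constants of the proposals are known (Cornuet et al., 2012; Delyon and Portier, 2018; Marin, Pudlo and Sedki, 2019).

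We know of no limit theory for the NPMLE in the general model (1.1), which presents two difficulties. There may be as many unknown constants $G(w_t)$ as observations. Moreover, the mass given to $X_t$ depends on weights selected after $X_t$ was seen.

Section 2 treats existence and consistency, and section 3 gives a lower bound. The main result, Theorem 4.1, extends the central limit theorem to (1.1) under the conditions listed below. Section 5 shows that its Donsker condition is necessary for bounded classes containing the constant weight. We do not claim that the other conditions are necessary. Section 6 contains examples.

Now we define the estimator. Let $\mathbb F_n$ be the empirical measure of $X_1,\dots,X_n$. The NPMLE $\mathbb G_n$ is the probability measure $H$ maximizing

$$L_n(H)\equiv\prod_{t=1}^n\frac{w_t(X_t)H\{X_t\}}{H(w_t)}\qquad(0/0\equiv0).$$

If there is no unique maximizer, put $\mathbb G_n=\mathbb F_n$. We discard the null event on which some $w_t(X_t)=0$. For $a\in(0,\infty)^n$ set

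$$r_n(a)\equiv\Big(\frac1n\sum_t\frac{p_t}{a_t}\Big)^{-1},\qquad r_n\equiv r_n(1,\dots,1),\qquad dF_n\equiv r_n^{-1}dG,$$

$$\mathbb X_n\equiv\sqrt n(\mathbb F_n-F_n),\qquad \mathbb Z_n\equiv\sqrt n(\mathbb G_n-G).$$

The likelihood equations, which are invariant under rescaling of $a$, are

$$\mathbb F_n(p_t\,r_n(a))=a_t,\qquad t=1,\dots,n.\tag{1.2}$$

Let $\mathcal P\equiv\{w/G(w):w\in\mathcal W\}$, and let $\mathcal H$ be a class of measurable integrands containing $1$, with finite envelope $h_e$. Both classes are assumed *pointwise measurable*: each has a countable subclass such that every member is a pointwise limit of a sequence from it. Weak convergence $\Rightarrow$ and outer probability are as in van der Vaart and Wellner (1996), cited as VW. We write $\|\cdot\|_{\mathcal H}$ for the supremum over $\mathcal H$. Our basic conditions involve two fixed finite measurable functions $p_e$ and $R$.

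**(C1)** (Domination.) $p\le p_e$ for all $p\in\mathcal P$, and $B\equiv G(p_e)<\infty$. Put $dQ\equiv B^{-1}p_e\,dG$.

**(C2)** (Coverage.) $P(r_n\le R\text{ on }\mathbf X)\to1$.

**(C3)** (Moments.) $Q\big((h_e+p_e)^2p_e^2R^4\big)<\infty$.

They force $p_eR\ge1$. Hence $(h_e+p_e)R\in L_2(Q)$, and both $h_e+p_e$ and $(h_e+p_e)^2R$ are $G$-integrable. The size of the problem is measured by the class

$$\mathcal F\equiv\{gR,\ gpR^2:\ g\in\mathcal H\cup\mathcal P,\ p\in\mathcal P\}.\tag{1.3}$$

The role of the sampling fractions is taken by the *empirical design* $\Lambda_n\equiv n^{-1}\sum_t\delta_{p_t}$. This is a law on the closure $\bar{\mathcal P}$ of $\mathcal P$ in $L_1(G)$, and such laws carry the weak topology. Put $r_\Lambda\equiv(\int p\,d\Lambda(p))^{-1}$, and let $\mathbf L$ be the set of laws with $r_\Lambda\le2R$ a.e. For $\Lambda\in\mathbf L$ define an operator on $L_2(\Lambda)$ by

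$$T_\Lambda u(p)\equiv\int G(pq\,r_\Lambda)\,u(q)\,d\Lambda(q).$$

Its kernel is symmetric, non-negative definite, and bounded by $b\equiv2G(p_e^2R)$. Also $T_\Lambda1=1$, so

$$\langle u,(I-T_\Lambda)u\rangle=\tfrac12\iint G(pq\,r_\Lambda)\,(u(p)-u(q))^2\,d\Lambda(p)\,d\Lambda(q).\tag{1.4}$$

Let $1-\gamma(\Lambda)$ be the norm of $T_\Lambda$ on the functions of mean zero. If $\Lambda$ is the law of a random element on another probability space, we may let $T_\Lambda$ act on $L_2$ of that space through the same kernel. This only adds zero eigenvalues, so $\gamma$ is unchanged. In particular $T_{\Lambda_n}$ may be read as the $n\times n$ matrix with entries $G(p_tp_jr_n)/n$.

Call $\Lambda$ *connected* if there is no Borel set $C$ with $0<\Lambda(C)<1$ such that $G(pq)=0$ for $\Lambda\times\Lambda$-almost all $(p,q)\in C\times C^c$. For finitely supported $\Lambda$ this is the graph condition of Gill and Wellner. We use one of the following two conditions.

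**(C4)** (Overlap.) $1/\gamma(\Lambda_n)=O_p(1)$.

**(C5)** (Convergence.) $\Lambda_n\to_p\Lambda$, where $\Lambda$ is a.s. connected. Either $\Lambda$ is nonrandom, or the design is a single sequence not depending on $n$.

Given (C1)–(C3), Proposition 2.3 shows that (C5) implies (C4). We need the following form of Vardi's uniqueness theorem.

**Lemma 1.1.** *Suppose that $r_n<\infty$ on $\mathbf X$, that $a$ solves (1.2), and that the undirected graph joining $t$ and $j$ whenever $w_t(X_j)>0$ is connected. Then the NPMLE is unique and equals $\mu/\mu(1)$, where $d\mu=r_n(a)\,d\mathbb F_n$.*

**Proof.** The matrix $\pi_{tj}=p_t(X_j)r_n(a)(X_j)/(na_t)$ is doubly stochastic with positive diagonal. Suppose $L_n(H)>0$, and put $g_j=H\{X_j\}/\mu\{X_j\}$. Then

$$\frac{H(p_t)}{\mu(p_t)}\ge\sum_j\pi_{tj}g_j\ge\prod_jg_j^{\pi_{tj}}.$$

Multiplying over $t$ gives $L_n(H)\le L_n(\mu/\mu(1))$. Equality requires that $H$ be carried by the data and that $g_j=g_t$ whenever $\pi_{tj}>0$. Then $g$ is constant. □

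## 2. Consistency of $\mathbb G_n$.

For a class $\mathcal G$ of functions let

$$\rho_n(\mathcal G)\equiv E\sup_{f\in\mathcal G}\Big|\frac1n\sum_{j=1}^n\epsilon_jf(Y_j)\Big|,$$

where the $Y_j$ are iid $Q$ and the $\epsilon_j$ are independent random signs. This is the ordinary Rademacher complexity, defined with independent observations.

**Theorem 2.1. (Existence and rate of consistency.)** *Suppose that (C1)–(C4) hold and $\rho_n(\mathcal F)\to0$. Then with probability tending to one the NPMLE exists and is unique, and*

$$\|\mathbb G_n-G\|_{\mathcal H}+\sup_{w\in\mathcal W}\Big|\frac{\mathbb G_n(w)}{G(w)}-1\Big|=O_p(\rho_n(\mathcal F)).$$

**Remark 2.1.** The design need not converge, and the number of distinct weights is unrestricted.

We use three standard facts about pointwise measurable classes with envelopes in $L_2(Q)$. Here $\mathbb Q_n$ is the empirical measure of the $Y_j$, and $\|\cdot\|_Q$ is the $L_2(Q)$ norm.

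**(E1)** $\tfrac12E\|\mathbb Q_n-Q\|_{\mathcal G}\le\rho_n(\mathcal G)\le2E\|\mathbb Q_n-Q\|_{\mathcal G}+n^{-1/2}\|Q\|_{\mathcal G}$. The class is Glivenko–Cantelli if and only if $\rho_n(\mathcal G)\to0$ (VW, Lemma 2.3.6 and section 2.4).

**(E2)** A Donsker class is totally bounded in $L_2(Q)$ and satisfies $\lim_{\delta\to0}\limsup_n\sqrt n\rho_n(\mathcal G_\delta)=0$, where $\mathcal G_\delta=\{f-f':f,f'\in\mathcal G,\ \|f-f'\|_Q<\delta\}$ (VW, Corollary 2.3.12).

**(E3)** Passing to the absolutely convex hull preserves $\rho_n$ and the Donsker property. Let $\phi:\mathbb R^2\to\mathbb R$ be $L$-Lipschitz with $\phi(0)=0$. Then $\phi(\mathcal G,\mathcal G')$ is Donsker if $\mathcal G$ and $\mathcal G'$ are, and in any case $\rho_n(\phi(\mathcal G,\mathcal G'))\le3L(\rho_n(\mathcal G)+\rho_n(\mathcal G'))$ (VW, Theorems 2.10.3 and 2.10.6; Maurer, 2016).

Suppose that $\gamma(\Lambda)>0$ and $v$ has mean zero. Then $(I-T_\Lambda)u=v$ has a unique solution of mean zero, denoted $(I-T_\Lambda)^{-1}v$. From $u=v+T_\Lambda u$ and $\|T_\Lambda u\|_\infty\le b\|u\|_2$ we get

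$$\|(I-T_\Lambda)^{-1}v\|_\infty\le\kappa(\Lambda)\|v\|_\infty,\qquad\kappa(\Lambda)\equiv1+b/\gamma(\Lambda).\tag{2.1}$$

Define

$$\mathcal D\equiv\Big\{\frac g{m\vee(2R)^{-1}}:\ g\in\mathcal H\cup\mathcal P,\ m\in2\,\mathrm{conv}(\mathcal P\cup\{0\})\Big\},\qquad\Delta_n\equiv\|\mathbb F_n-F_n\|_{\mathcal D}.$$

This nonrandom class is pointwise measurable and has envelope $2(h_e+p_e)R$. When $r_n\le R$, it contains $g\,r_n(a)$ for all $g\in\mathcal H\cup\mathcal P$ and $a\in[\frac12,2]^n$.

**Proposition 2.1.** *Put $\kappa=\kappa(\Lambda_n)$. On the event where $r_n\le R$, $\gamma(\Lambda_n)>0$ and $32\kappa^2\Delta_n\le1$, the equations (1.2) have a solution with $\max_t|a_t-1|\le4\kappa\Delta_n$, and the graph of Lemma 1.1 is connected.*

**Proposition 2.2.** *Under (C1), for every design and every pointwise measurable class $\mathcal G$ with $Q$-integrable envelope,*

$$E\|\mathbb F_n-F_n\|_{\mathcal G}\le7B\rho_n(\mathcal G).$$

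**Remark 2.2.** The coupling of Haghtalab, Roughgarden and Shetty (2021) yields a similar bound with the sample size on the right inflated by $\log n$; see Block, Rakhlin and Shetty (2024). A central limit theorem cannot absorb that factor. We use instead Poissonization and the classical term-by-term replacement argument for convex domination, for which see Kwapień and Woyczyński (1992).

**Lemma 2.1.** *There is an absolute constant $C$ with $\rho_n(\mathcal D)\le C\rho_n(\mathcal F)$. If $\mathcal F$ is $Q$-Donsker, so is $\mathcal D$.*

**Proof.** Let $\phi(x,y)=x/((y/x)\vee\frac12)$ for $x\ne0$, and $\phi(0,y)=0$. This continuous function equals either $2x$, or $x^2/y$ with $|x/y|\le2$. Its partial derivatives are bounded by $4$, so it is Lipschitz. A member of $\mathcal D$ equals $\phi(gR,gmR^2)$, and $gmR^2/2$ lies in the absolutely convex hull of $\mathcal F$. Apply (E3). □

**Proof of Proposition 2.1.** Write $T=T_{\Lambda_n}$. Let $a=1+u$, where $\sum_t u_t=0$ and $\delta\equiv\|u\|_\infty\le\frac12$. At each $x$, the ratio $r_n(a)/r_n$ is the harmonic mean of the $a_j$ under the probability weights $p_jr_n/n$. Let $\alpha$ be the corresponding arithmetic mean. Since $1/a_j\le(2-a_j)/(1-\delta^2)$ and $2-\alpha\le1/\alpha$,

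$$(1-\delta^2)\alpha\le r_n(a)/r_n\le\alpha .$$

Also $G(p_t\alpha)=1+(Tu)_t$. Hence

$$\mathbb F_n(p_tr_n(a))=1+(Tu)_t+\zeta_t(u),\qquad\|\zeta(u)\|_\infty\le\Delta_n+2\|u\|_\infty^2,\tag{a}$$

with $\zeta$ continuous. Let $\bar\zeta$ be the average of the $\zeta_t$, and put $\delta_0=4\kappa\Delta_n\le1/(8\kappa)$. By (2.1), the map $u\mapsto(I-T)^{-1}(\zeta(u)-\bar\zeta(u))$ sends the set of centered vectors with $\|u\|_\infty\le\delta_0$ into itself, because $2\kappa(\Delta_n+2\delta_0^2)\le\delta_0$.

Brouwer's theorem gives a fixed point. There (a) reads $\mathbb F_n(p_tr_n(a))=a_t+\bar\zeta$. But $\sum_t\mathbb F_n(p_tr_n(a))/a_t=n$ identically, so $\bar\zeta=0$ and $a$ solves (1.2).

Suppose the graph is disconnected. Multiply the $a_t$ in one component by $\lambda\ge1$ and rescale to average one. This gives a continuous curve of solutions, along which the other coordinates tend to zero as $\lambda\to\infty$. Some solution on the curve therefore has $\|u\|_\infty=1/(8\kappa)$. It satisfies $(I-T)u=\zeta(u)$, so $\|u\|_\infty\le\kappa(\Delta_n+2\|u\|_\infty^2)\le1/(16\kappa)$, a contradiction. □

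**Proof of Proposition 2.2.** By monotone convergence we may take $\mathcal G$ finite and regard it as one vector-valued function $f$. For a finite measure $\nu$, let $S_\nu=\sum_j\epsilon_jf(Z_j)$, where the $Z_j$ are the points of a Poisson process of intensity $\nu$. Put $c=2/(1-e^{-1})$. If $X$ has law $F\le BQ$ and $\phi$ is convex and Lipschitz, then

$$E\phi(f(X)-F(f))\le E\phi(2\epsilon f(X))\le E\phi(cS_F)\le E\phi(cS_{BQ}).\tag{a}$$

For the first inequality, use Jensen's inequality to replace $F(f)$ by an independent copy of $f(X)$, and then use convexity. For the second, write $S_F=\sum_{j\le N}\epsilon_jf(Z_j)$ with $Z_j$ iid $F$ and $N$ Poisson with mean one. Then $E(cS_F\mid\epsilon_1,Z_1)=2\epsilon_1f(Z_1)$. For the third, $S_{BQ}$ is distributed as $S_F$ plus an independent centered variable $S_{BQ-F}$.

The right side of (a) does not depend on $F$. Let $S_1,\dots,S_n$ be iid copies of $S_{BQ}$, independent of the data. In $E\|\sum_t(f(X_t)-G(p_tf))\|_\infty$, replace the terms by $cS_t$ one at a time, starting from $t=n$. By (a), applied conditionally on $\mathcal A_{t-1}$ and $S_{t+1},\dots,S_n$, no step decreases the expectation. Thus

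$$nE\|\mathbb F_n-F_n\|_{\mathcal G}\le c\,E[N\rho_N(\mathcal G)],$$

where $N$ is now Poisson with mean $nB$. The sequence $j\rho_j$ is nondecreasing and subadditive, so $N\rho_N\le(N+n)\rho_n$. Finally, $c(B+1)\le7B$ because $B\ge1$. □

**Proof of Theorem 2.1.** Proposition 2.2 and Lemma 2.1 give $\Delta_n=O_p(\rho_n(\mathcal F))$, and $\kappa=O_p(1)$ by (C4). So Proposition 2.1 and Lemma 1.1 apply with probability tending to one. For $g\in\mathcal H\cup\mathcal P$,

$$|\mu(g)-G(g)|\le\Delta_n+G\big(|g|\,|r_n(a)/r_n-1|\big)\le\Delta_n\big(1+4\kappa\,G(h_e+p_e)\big).$$

This includes $g=1$, and $\mathbb G_n=\mu/\mu(1)$. □

The later sections require the influence function of a design. For $\Lambda\in\mathbf L$ with $\gamma(\Lambda)>0$ and $h,g\in\mathcal H$, put $\bar h\equiv h-G(h)$ and

$$v_h(p)\equiv G(p\,r_\Lambda\bar h),\qquad u_h\equiv(I-T_\Lambda)^{-1}v_h,\qquad\psi_{\Lambda,h}\equiv r_\Lambda\Big(\bar h+\int p\,u_h(p)\,d\Lambda(p)\Big),\tag{2.2}$$

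$$K_\Lambda(h,g)\equiv G(r_\Lambda\bar h\bar g)+\int u_hv_g\,d\Lambda=G(\psi_{\Lambda,h}\,\bar g).\tag{2.3}$$

The function $v_h$ has mean $G(\bar h)=0$, as required. Since $G(p\psi_{\Lambda,h})=v_h(p)+T_\Lambda u_h(p)=u_h(p)$, the function $\psi=\psi_{\Lambda,h}$ solves

$$\int p\,\big(\psi-G(p\psi)\big)\,d\Lambda(p)=\bar h.\tag{2.4}$$

When $\Lambda$ is a weighted average of the $\delta_{p_t}$, we use the actual functions $p_t$ in (2.2). Then (2.4) holds at every point of $\mathbf X$.

**Proposition 2.3.** *The set $\mathbf L$ is closed, $\gamma$ is continuous on it, and $\gamma(\Lambda)>0$ if $\Lambda\in\mathbf L$ is connected. If $\Lambda_j\to\Lambda$ in $\mathbf L$ and $\gamma(\Lambda)>0$, then $\sup_{h\in\mathcal H}\|\psi_{\Lambda_j,h}-\psi_{\Lambda,h}\|_Q\to0$.*

**Proof.** Let $\Lambda_j\in\mathbf L$ converge to $\Lambda$. By Skorokhod's theorem there are random elements $q_j(z)$ and $q(z)$, $z\in[0,1]$, with these laws and with $q_j(z)\to q(z)$ in $L_1(G)$ for a.e. $z$. Then $\int q_j\,dz\to\int q\,dz$ in $L_1(G)$. Hence $\Lambda\in\mathbf L$ and $r_{\Lambda_j}\to r_\Lambda$ in $G$-measure.

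By domination by $2p_e^2R$, the kernels $G(q_j(z)q_j(z')r_{\Lambda_j})$ converge boundedly and a.e. So the operators converge in norm on $L_2[0,1]$, and $\gamma(\Lambda_j)\to\gamma(\Lambda)$.

Put $h_*=h_e+G(h_e)$, and mark the quantities belonging to $\Lambda_j$ with an index $j$. We have

$$\sup_h|v_{j,h}(z)-v_h(z)|\le G\big(h_*|q_j(z)r_{\Lambda_j}-q(z)r_\Lambda|\big)\to0$$

boundedly and a.e. If $\gamma(\Lambda)>0$, it follows that $\eta_j\equiv\sup_h\|u_{j,h}-u_h\|_2\to0$. Now

$$|\psi_{\Lambda_j,h}-\psi_{\Lambda,h}|\le h_*|r_{\Lambda_j}-r_\Lambda|+2p_eR\,\eta_j+\sup_h\|u_h\|_\infty\int|q_jr_{\Lambda_j}-qr_\Lambda|\,dz .$$

The right side is free of $h$, tends to zero in measure, and is bounded by a multiple of $(h_e+p_e)R$. So it tends to zero in $L_2(Q)$.

Finally, $T_\Lambda$ is compact and non-negative definite. If $\gamma(\Lambda)=0$, it has an eigenfunction $u$ of mean zero with eigenvalue one. By (1.4), the set $C=\{u>0\}$ then violates connectedness. □

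## 3. A lower bound for estimation of $G$.

In this section $w_t$ is a given function of the earlier observations and of an independent randomization, so that the design can be run under other distributions than $G$. For bounded $\beta$ with $G(\beta)=0$, let $dG_{n,\beta}=(1+\beta/\sqrt n)\,dG$. An estimator $\hat G_n$ is *regular* if, under $G_{n,\beta}$, the process $\sqrt n(\hat G_n-G_{n,\beta})$ converges in $\ell^\infty(\mathcal H)$ to a tight limit $\mathbb S$ whose law is free of $\beta$.

**Theorem 3.1. (Convolution.)** *Suppose that (C1)–(C3) and (C5) hold with $\Lambda$ nonrandom. Then the limit $\mathbb S$ of any regular estimator is distributed as $\mathbb Z+\mathbb W$, where $\mathbb Z$ is centered Gaussian with covariance $K_\Lambda$ and $\mathbb W$ is independent of $\mathbb Z$.*

For $f,f'\in L_2(Q)$ put

$$V_\Lambda(f,f')\equiv\int\{G(pff')-G(pf)G(pf')\}\,d\Lambda(p).$$

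Then $V_\Lambda(f,f)\le B\|f\|_Q^2$, and (2.4) gives

$$V_\Lambda(f,\psi_{\Lambda,h})=G(f\bar h),\qquad V_\Lambda(\psi_{\Lambda,h},\psi_{\Lambda,g})=K_\Lambda(h,g).\tag{3.1}$$

**Lemma 3.1.** *Under (C1) and (C5), the finite-dimensional distributions of $\mathbb X_n$, indexed by $Q$-square integrable functions, converge jointly with $\Lambda_n$. Given $\Lambda$, the limit $\mathbb X$ is centered Gaussian with covariance $V_\Lambda$.*

**Proof.** By linearity it suffices to consider one $f$. The variable $\mathbb X_n(f)$ is a sum of martingale differences whose conditional variances add up to $V_{\Lambda_n}(f,f)$. This tends to $V_\Lambda(f,f)$ in probability, since the integrand is bounded and continuous on $\bar{\mathcal P}$. With $f_*=|f|+BQ(|f|)$, the conditional Lindeberg sum at level $\eta$ is at most $BQ(f_*^21\{f_*>\eta\sqrt n\})\to0$.

These are the two hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). It gives convergence in law for any array if the limiting variance is constant, and stable convergence for a single sequence. In both cases the convergence is joint with $\Lambda_n$. □

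**Proof of Theorem 3.1.** The design cancels from the likelihood ratio, whose logarithm is

$$\sum_t\log\frac{1+\beta(X_t)/\sqrt n}{1+G(p_t\beta)/\sqrt n}=\mathbb X_n(\beta)-\frac1{2n}\sum_t\{\beta(X_t)^2-G(p_t\beta)^2\}+O(n^{-1/2}).$$

The right side equals $\mathbb X_n(\beta)-\frac12V_\Lambda(\beta,\beta)+o_p(1)$. By Lemma 3.1 the model is therefore locally asymptotically normal with inner product $V_\Lambda$.

By (3.1), $\sqrt n(G_{n,\beta}-G)(h)=V_\Lambda(\beta,\psi_{\Lambda,h})$. This is a continuous linear map of $\beta$ into $\ell^\infty(\mathcal H)$, since $\sup_hK_\Lambda(h,h)<\infty$. Bounded functions are dense in $L_2(Q)$ and $V_\Lambda$ ignores constants, so each $\psi_{\Lambda,h}$ lies in the completion of the space of $\beta$'s. The convolution theorem (VW, Theorem 3.11.2) now gives a Gaussian factor with covariance $V_\Lambda(\psi_{\Lambda,h},\psi_{\Lambda,g})=K_\Lambda(h,g)$. □

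## 4. Asymptotic normality of the nonparametric MLE $\mathbb G_n$.

**Theorem 4.1. (CLT for $\mathbb Z_n$ under sequential designs.)** *Suppose that (C1)–(C3) hold and that the class $\mathcal F$ of (1.3) is $Q$-Donsker.*

*(i) Under (C4), $\|\mathbb Z_n\|_{\mathcal H}=O_p(1)$ and*

$$\sup_{h\in\mathcal H}|\mathbb Z_n(h)-\mathbb X_n(\psi_{\Lambda_n,h})|\to_p0.\tag{4.1}$$

*(ii) Under (C5), $\mathbb Z_n\Rightarrow\mathbb Z$ in $\ell^\infty(\mathcal H)$, jointly with $\Lambda_n\Rightarrow\Lambda$. The limit $\mathbb Z$ is tight and, given $\Lambda$, is centered Gaussian with covariance $K_\Lambda$ of (2.3).*

**Remark 4.1.** Replacing $\mathcal H$ by $\mathcal H\cup\mathcal P$ leaves the hypotheses unchanged. So the theorem also gives weak convergence of the normalizing constants $\sqrt n(\mathbb G_n(w)/G(w)-1)$, uniformly over $w\in\mathcal W$.

Let $\mathbb K_n$ be the sample version of (2.3). It is obtained by replacing $G$ by $\mathbb G_n$ and $\Lambda$ by the empirical law of the functions $w_t/\mathbb G_n(w_t)$.

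**Corollary 4.1. (Studentization.)** *Under the hypotheses of (ii), $\mathbb Z_n(h)/\mathbb K_n(h,h)^{1/2}\Rightarrow N(0,1)$ for each $h\in\mathcal H$ that is not $G$-a.e. constant.*

**Corollary 4.2. (Efficiency.)** *If the hypotheses of Theorem 3.1 hold and $\mathcal F$ is $Q$-Donsker, then $\mathbb G_n$ is regular and has $\mathbb W=0$.*

The proof rests on an exact expression for $\mathbb Z_n$, in the spirit of the identity of van der Laan (1995). All the nonlinearity of the estimator is absorbed in a reweighting of the design.

**Proof of Theorem 4.1.** Let $\mathcal G$ be the absolutely convex hull of $\mathcal D$. It is Donsker by Lemma 2.1 and (E3). Proposition 2.2, (E1) and (E2) give

$$\|\mathbb X_n\|_{\mathcal G}=O_p(1),\qquad\lim_{\delta\to0}\limsup_nE\|\mathbb X_n\|_{\mathcal G_\delta}=0.\tag{a}$$

Also $\rho_n(\mathcal F)=O(n^{-1/2})$, so $\|\mathbb Z_n\|_{\mathcal H}=O_p(1)$ by Theorem 2.1.

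We work on the event of Proposition 2.1. Rescale its solution so that $n^{-1}\sum_ta_t^{-1}=1$, and let $d\mu=r_n(a)\,d\mathbb F_n$. Then $a\in[\frac12,2]^n$, $\max_t|a_t-1|\to_p0$ and $\mu(1)\to_p1$. The law

$$\hat\Lambda_n\equiv\frac1n\sum_ta_t^{-1}\delta_{p_t}$$

belongs to $\mathbf L$ and has $r_{\hat\Lambda_n}=r_n(a)$. It differs from $\Lambda_n$ by $o_p(1)$ in total variation.

Since $G(|p-q|)\le B\|(p-q)R\|_Q$ and $\mathcal F$ is totally bounded, $\bar{\mathcal P}$ is compact. By Proposition 2.3, $\mathbf L$ is compact, $\gamma$ is uniformly continuous, and $\Lambda\mapsto(\psi_{\Lambda,h})_{h\in\mathcal H}$ is uniformly continuous on each set $\{\gamma\ge\eta\}$, $\eta>0$. Hence (C4) gives

$$1/\gamma(\hat\Lambda_n)=O_p(1),\qquad\sup_h\|\psi_{\hat\Lambda_n,h}-\psi_{\Lambda_n,h}\|_Q\to_p0.\tag{b}$$

For $\psi=\psi_{\hat\Lambda_n,h}$, equation (2.4) states that, at every point,

$$\frac\psi{r_n(a)}-\frac1n\sum_t\frac{p_t}{a_t}G(p_t\psi)=\bar h .$$

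Integrate against $\mu$ and use $\mu(p_t)=a_t$. The result is $\mathbb F_n(\psi)-F_n(\psi)=\mu(\bar h)$, that is,

$$\mathbb Z_n(h)=\mathbb X_n(\psi_{\hat\Lambda_n,h})/\mu(1).\tag{c}$$

For $\Lambda'=\Lambda_n$ or $\hat\Lambda_n$, formula (2.2) writes $\psi_{\Lambda',h}$ as a linear combination of members of $\mathcal D$. The absolute coefficients sum to at most $1+|G(h)|+\|u_h\|_\infty$. By (2.1) there is therefore a constant $c_0$ such that

$$\psi_{\Lambda',h}/M(\Lambda')\in\mathcal G\quad\text{for all }h\in\mathcal H,\qquad M(\Lambda')\equiv c_0/\gamma(\Lambda').\tag{d}$$

Statements (a)–(d) imply (4.1).

Now assume (C5). By (a) and Lemma 3.1, $\mathbb X_n\Rightarrow\mathbb X$ in $\ell^\infty(\mathcal G)$ jointly with $\Lambda_n$, and the paths of $\mathbb X$ are uniformly $\|\cdot\|_Q$-continuous (VW, section 1.5). Extend them to the compact closure $\bar{\mathcal G}$. By (d) and Proposition 2.3, $\psi_{\Lambda,h}/M(\Lambda)\in\bar{\mathcal G}$ for all $h$, a.s. Put

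$$\mathbb Z(h)\equiv M(\Lambda)\,\mathbb X\big(\psi_{\Lambda,h}/M(\Lambda)\big).$$

By (3.1) this process has the stated conditional law.

For $\delta>0$ take a $\delta$-net $f_1,\dots,f_N$ in $\mathcal G$. Take a continuous partition of unity $\chi_1,\dots,\chi_N$ on $\bar{\mathcal G}$ with $\chi_i(f)=0$ unless $\|f-f_i\|_Q<2\delta$. Set

$$\mathbb Z_n^\delta(h)\equiv M(\Lambda_n)\sum_i\chi_i\big(\psi_{\Lambda_n,h}/M(\Lambda_n)\big)\,\mathbb X_n(f_i).$$

By Proposition 2.3 this is a continuous $\ell^\infty(\mathcal H)$-valued function of $\Lambda_n$ and the $\mathbb X_n(f_i)$. So it converges, jointly with $\Lambda_n$, to the corresponding tight process $\mathbb Z^\delta$. Moreover

$$\sup_h|\mathbb Z_n^\delta(h)-\mathbb X_n(\psi_{\Lambda_n,h})|\le M(\Lambda_n)\|\mathbb X_n\|_{\mathcal G_{2\delta}},$$

and in the same way $\|\mathbb Z^\delta-\mathbb Z\|_{\mathcal H}\to0$ a.s. as $\delta\to0$. Letting $n\to\infty$ and then $\delta\to0$, we obtain (ii) from (a) and (4.1). □

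**Proof of Corollary 4.1.** Let $d_e\in L_2(Q)$ be the envelope of $\mathcal D$. Truncating both factors at $\pm\lambda$ and using (E3), we see that the class of products satisfies

$$\rho_n(\mathcal D\cdot\mathcal D)\le C\lambda\rho_n(\mathcal D)+Q(d_e^21\{d_e>\lambda\}).$$

So $\|\mathbb F_n-F_n\|_{\mathcal D\cdot\mathcal D}\to_p0$ by Proposition 2.2. Scale the solution of (1.2) so that $a_t=\mathbb G_n(p_t)$. Then, uniformly in $g,g'\in\mathcal H\cup\mathcal P$,

$$\mathbb G_n(gg'r_n(a))=\mathbb F_n(gg'r_n(a)^2)=G(gg'r_n)+o_p(1).$$

Thus the sample versions of $G(r_n\bar h^2)$, of $v_h$, and of the kernel of $T_{\Lambda_n}$ have uniformly vanishing errors. Both kernels are symmetric and fix the constants. By (C4), the two inverses on centered vectors differ by $o_p(1)$ in operator norm.

Hence $\mathbb K_n(h,h)=K_{\Lambda_n}(h,h)+o_p(1)\to_pK_\Lambda(h,h)$. The limit is at least $G(r_\Lambda\bar h^2)>0$, and the joint convergence in (ii) finishes the proof. □

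**Proof of Corollary 4.2.** The proof of (ii) gives convergence of $\mathbb Z_n$ jointly with $\mathbb X_n(\beta)$. By (3.1), the limiting covariance of $\mathbb Z_n(h)$ and $\mathbb X_n(\beta)$ is $G(\beta h)$. By Le Cam's third lemma (VW, section 3.10), the limit under $G_{n,\beta}$ is $\mathbb Z$ shifted by $G(\beta h)=\sqrt n(G_{n,\beta}-G)(h)$. This is regularity, with limit $\mathbb Z$. □

## 5. Necessity of the conditions on the class of weights.

Throughout this section $1\in\mathcal W$, and $p\le B$ for all $p\in\mathcal P$, so that we may take $p_e=B$ and $Q=G$. Call a design *anchored* if at least half of the $w_t$ equal $1$.

An anchored design has $1/B\le r_n\le2$. Keeping only the terms of (1.4) with $p=1$ or $q=1$ shows that $\gamma(\Lambda_n)\ge1/(2B)$. So (C2) and (C4) hold. Any limit of $\Lambda_n$ has an atom at $1$ and is therefore connected.

**Theorem 5.1. (Characterization.)** *In this setting the following hold.*

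*(i) $\mathbb G_n(A)\to_pG(A)$ for every $A\in\mathbf B$ and every anchored design if and only if $\mathcal P$ is $G$-Glivenko–Cantelli.*

*(ii) Let $n^{-1/2}\le\alpha_n\to0$. Then $\mathbb G_n(A)-G(A)=O_p(\alpha_n)$ for every $A\in\mathbf B$ and every anchored design if and only if $\rho_n(\mathcal P)=O(\alpha_n)$.*

*(iii) $\mathbb Z_n(1_A)\Rightarrow N(0,K_\Lambda(1_A,1_A))$ for every $A\in\mathbf B$ and every anchored design with a nonrandom limit $\Lambda$ if and only if $\mathcal P$ is $G$-Donsker.*

Necessity is proved with two-stage designs, constructed for the given $G$. Call $A$ *small* if $G(A)\le1/(2B)$. Then $G(p1_{A^c})\ge\frac12$ for all $p\in\mathcal P$.

Fix a small $A$, write $n=k+l$ with $k\ge l\ge1$, and put $\tau=l/k$. The first $k$ observations use the weight $1$. Let $\mathcal S$ be the $\sigma$-field that records which of them fall in $A$, and the values of those that do. The last $l$ observations use a single $\mathcal S$-measurable $p$, taken from a countable pointwise dense subclass $\mathcal P_0$ of $\mathcal P$. Let $\mathbb P_1,\mathbb P_2$ be the empirical measures of the two stages, and set

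$$D_1\equiv\mathbb P_1-G,\qquad D_2(f)\equiv\mathbb P_2(f)-G(pf),\qquad\xi(C)\equiv(D_1+\tau D_2)\Big(\frac{1_C}{1+\tau p}\Big).$$

**Lemma 5.1.** *If $f$ is an $\mathcal S\otimes\mathbf B$-measurable function with $G(f^2)\le\delta^2$, then $\tau D_2(f)$ and $D_1(f1_{A^c})$ have second moments at most a constant times $\delta^2/k$.*

**Proof.** Given the first stage, $\tau D_2(f)$ is centered with variance at most $\tau^2B\delta^2/l\le B\delta^2/k$. Given $\mathcal S$, the first-stage observations outside $A$ are iid $G(\cdot\mid A^c)$. So $D_1(f1_{A^c})$ has conditional mean $D_1(1_{A^c})G(f1_{A^c})/G(A^c)$ and conditional variance at most $\delta^2/(kG(A^c))$. Now use $G(A^c)\ge\frac12$. □

**Lemma 5.2.** *With probability tending to one, $d\mathbb G_n=(1+\sigma p)^{-1}d(\mathbb P_1+\tau\mathbb P_2)$ for some $\sigma>0$. With*

$$J(C)\equiv(\mathbb P_1+\tau\mathbb P_2)\Big(\frac{p1_C}{(1+\tau p)(1+\sigma p)}\Big),\qquad c_n\equiv\frac{J(A)}{J(\mathbf X)},$$

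*we then have*

$$\mathbb G_n(A)-G(A)=(1-c_n)\xi(A)-c_n\xi(A^c),\tag{5.1}$$

$$1-c_n\ge\frac1{8B(1+B)},\qquad\frac{|\sigma-\tau|}{1+\sigma B}\le4(1+B)|\xi(\mathbf X)|.\tag{5.2}$$

**Proof.** By Lemma 5.1 we may assume $\mathbb P_1(p1_{A^c})\ge\frac14$. As $\sigma$ runs from $0$ to $\infty$, the total mass of the displayed measure decreases continuously from $1+\tau$ to $\mathbb P_1(p=0)<1$. Choose $\sigma$ to make it one. The integral of $p$ is then $\tau/\sigma$. So (1.2) holds with $a_t=1$ in the first stage and $a_t=\tau/\sigma$ in the second. The weight $1$ connects the graph, and Lemma 1.1 applies.

Direct subtraction gives $\mathbb G_n(C)-G(C)=\xi(C)-(\sigma-\tau)J(C)$. For $C=\mathbf X$ this says $(\sigma-\tau)J(\mathbf X)=\xi(\mathbf X)$, and $C=A$ then gives (5.1). The bounds (5.2) follow from

$$\frac1{4(1+B)(1+\sigma B)}\le J(A^c)\le J(\mathbf X)\le\frac{2B}{1+\sigma B}.\qquad□$$

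**Proof of Theorem 5.1.** For sufficiency take $\mathcal H=\{1,1_A\}$ and $R=2$. Multiplication is Lipschitz on bounded sets. So (E3) shows that $\rho_n(\mathcal F)=O(\rho_n(\mathcal P)+n^{-1/2})$, and that $\mathcal F$ is Donsker if $\mathcal P$ is. Theorems 2.1 and 4.1 apply.

For necessity, partition $\mathbf X$ into finitely many small sets and singletons. On a singleton $\mathcal P$ is a bounded one-dimensional class. It therefore suffices to establish each property for $1_A\mathcal P$, where $A$ is small.

*Parts (i) and (ii).* Choose $p$ to maximize $|D_1(1_A/(1+\tau p))|$ over $\mathcal P_0$ to within $1/k$. This choice can be made $\mathcal S$-measurably. We have

$$\tau p1_A=\phi\big(1_A/(1+\tau p)\big),\tag{a}$$

where $\phi$ is a $(1+B)^2$-Lipschitz function with $\phi(0)=0$ and $\phi(y)=1/y-1$ on $[1/(1+B),1]$. By (E1) and (E3), the expected maximum is at least $c\tau\rho_k(1_A\mathcal P)-k^{-1/2}$, with $c>0$ depending only on $B$. Its variance is at most $1/k$ by the bounded differences inequality. Also $\rho_n\le2\rho_k$. Lemmas 5.1 and 5.2 now give, for some $c'>0$,

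$$|\mathbb G_n(A)-G(A)|\ge c'\tau\rho_n(1_A\mathcal P)-O_p(n^{-1/2}).\tag{b}$$

Taking $l=\lfloor n/2\rfloor$ proves necessity in (i) and (ii).

*Part (iii), first step.* Assume the stated convergence for all sets and designs. If $\sqrt n\rho_n(1_A\mathcal P)$ were unbounded, we could let $\tau\to0$ so slowly that $\tau\sqrt n\rho_n(1_A\mathcal P)$ is still unbounded. Then $\Lambda_n\to\delta_1$, while by (b) $\mathbb Z_n(1_A)$ is not tight. Hence

$$\rho_n(\mathcal P)=O(n^{-1/2}).\tag{c}$$

By (E3), the class $\{|p-p'|:p,p'\in\mathcal P\}$ is then Glivenko–Cantelli. So the $L_1(G)$ distance on $\mathcal P$ is a uniform limit of empirical $L_1$ distances, for each of which $\mathcal P$ is totally bounded. Thus $\bar{\mathcal P}$ is compact in $L_1(G)$, and by boundedness in $L_2(G)$.

We shall use the following variance inequality (Boucheron, Lugosi and Massart, 2013, chapter 11). If $U$ is the supremum of $\sqrt kD_1(f)$ over a countable class with $|f|\le1$ and $G(f^2)\le\delta^2$, then

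$$\operatorname{Var}U\le\delta^2+4k^{-1/2}EU.\tag{d}$$

*Second step.* Put $f_p=1_A/(1+p)$. For $q\in\bar{\mathcal P}$, taken with $0\le q\le B$, let

$$U_k(q,\delta)\equiv\sup\{\sqrt k|D_1(f_p-f_q)|:\ p\in\mathcal P_0,\ \|p-q\|_G<\delta\}.$$

We claim that

$$\lim_{\delta\to0}\limsup_kEU_k(q,\delta)=0\qquad\text{for every }q\in\bar{\mathcal P}.\tag{e}$$

Suppose this fails at $q$. The expectations are bounded by (c), so along a subsequence there are $\delta_k\to0$ with $EU_k(q,\delta_k)\to y\in(0,\infty)$. The variable $U_k(q,\delta_k)$ is the larger of two one-sided suprema, whose variances tend to zero by (d). Along a further subsequence one of them tends to $y$ in probability. So we can choose an $\mathcal S$-measurable $p$ such that, with a fixed sign,

$$\|p-q\|_G<\delta_k,\qquad\sqrt kD_1(f_p-f_q)\to_p\pm y.$$

Use this $p$ with $l=k$ for $n=2k$ along the subsequence. For other $n$ use $l=\lfloor n/2\rfloor$ and nonrandom $p\to q$. Then $\Lambda_n\to\Lambda=\frac12(\delta_1+\delta_q)$.

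Along the subsequence, $\xi(A)$ and $\xi(A^c)$ are $O_p(n^{-1/2})$, so $\sigma\to_p1$ by (5.2). Applying (c) and (E3) to $\mathbb P_1$, and Lemma 5.1 to $\mathbb P_2$, we get

$$c_n\to_pc_*\equiv\frac{G(1_Aq/(1+q))}{G(q/(1+q))}<1.$$

By Lemma 5.1, replacing $p$ by $q$ in the integrand of $\xi(A^c)$, and in that of the $D_2$ part of $\xi(A)$, costs $o_p(n^{-1/2})$. So (5.1) becomes

$$\mathbb Z_n(1_A)=\mathbb X_n(\psi)\pm\sqrt2(1-c_*)y+o_p(1),\qquad\psi\equiv\frac{2(1_A-c_*)}{1+q}.$$

Here $G(q\psi)=0$ and $G(\psi)=2(G(A)-c_*)$, so $\psi$ solves (2.4) with $h=1_A$. Consequently $V_\Lambda(\cdot,\psi)=V_\Lambda(\cdot,\psi_{\Lambda,1_A})$, and $V_\Lambda(\psi,\psi)=K_\Lambda(1_A,1_A)$. By Lemma 3.1, $\mathbb Z_n(1_A)$ has along the subsequence a normal limit with this variance and a nonzero mean. This contradiction proves (e).

*Third step.* Given $\eta>0$, cover $\bar{\mathcal P}$ by open balls with centers $q_i$ and radii $\delta_i$, $i\le N$, such that $\limsup_kEU_k(q_i,\delta_i)\le\eta$. For small $\delta$, any two points at distance less than $\delta$ lie in a common ball.

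Let $U_{k,i}$ be the supremum of $\sqrt k|D_1(f_p-f_{p'})|$ over such pairs from $\mathcal P_0$ in the $i$th ball. Then $\limsup_kEU_{k,i}\le2\eta$, and $\limsup_k\operatorname{Var}U_{k,i}\le\delta^2$ by (d). Hence

$$\limsup_kE\max_iU_{k,i}\le2\eta+N\delta.$$

Letting $\delta\to0$ and then $\eta\to0$ gives asymptotic equicontinuity on a totally bounded index set. So $\{f_p:p\in\mathcal P\}$ is Donsker (VW, Theorem 1.5.7). By (a) with $\tau=1$ and (E3), so is $1_A\mathcal P$. □

## 6. Examples and applications.

**Example 6.1. (Finitely many samples.)** Let $\mathcal P=\{\tilde w_1,\dots,\tilde w_s\}$ have a connected graph, and let the sampling fractions tend in probability to constants $\lambda_i>0$. As in Gill and Wellner (1986), restrict attention to the set where $r=(\sum\lambda_i\tilde w_i)^{-1}$ is finite. Take $p_e=1/(r\min_i\lambda_i)$ and $R=2r$.

Then $Q$ is the mixture $dF=r^{-1}dG$, and the functions $\tilde w_iR$ are bounded. Multiplication by a fixed bounded function preserves the Donsker property (VW, Example 2.10.10). So the hypotheses of Theorem 4.1 reduce to $G(h_e^2r)<\infty$ and the $F$-Donsker property of $\{hr:h\in\mathcal H\}$.

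The operator $I-T_\Lambda$ is their matrix $M$ multiplied by $\operatorname{diag}(\lambda)$, and (2.3) is their covariance (4.17). For pointwise measurable $\mathcal H$, their Theorem 4.2 is thus a special case of Theorem 4.1. It remains true for any sequential allocation with these limiting fractions.

**Example 6.2. (Exponential tilts.)** Let $\mathbf X=\mathbb R$ and $w_\theta(x)=e^{\theta x}$ for $|\theta|\le1$, and suppose that $G$ has all exponential moments. Take $p_e=R=Ce^{|x|}$ with $C$ large. Then $p\ge1/R$ for all $p\in\mathcal P$, and the kernel in (1.4) is bounded below. So (C2) and (C4) hold for every design.

Let $\mathcal H$ be a finite set of polynomials. Then $\mathcal F$ is Donsker, being a finite union of classes that are Lipschitz in a bounded Euclidean parameter with a square integrable Lipschitz factor. The estimated moments are therefore $\sqrt n$-consistent however the $\theta_t$ are chosen.

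**Example 6.3. (Adaptive umbrella sampling.)** In schemes such as that of Bartels and Karplus (1997), the current estimate is used to flatten the distribution of a real coordinate $y(x)$. Consider a smoothed version with exact draws. For $\eta>0$ put

$$w_H(x)=\Big(\eta+\int e^{-(y(x)-y(x'))^2}dH(x')\Big)^{-1},\qquad w_{t+1}=w_{\mathbb G_t},$$

and let $\mathcal W$ consist of the $w_H$ with $H$ finitely supported. These functions are bounded above and away from zero, so (C1), (C2) and (C4) hold with $Q=G$. The class is Donsker, as a Lipschitz image of the convex hull of a bounded Vapnik–Chervonenkis class.

Let $\mathcal H$ be a bounded Donsker class containing $1$ and the functions $e^{-(z-y(\cdot))^2}$, $z\in\mathbb R$. Theorem 2.1 gives $\|w_t-w_G\|_\infty\to_p0$. By boundedness, $\Lambda_n\to_p\delta_p$ with $p=w_G/G(w_G)$. So $\mathbb Z_n$ converges to a Gaussian process with covariance $G(\bar h\bar g/p)$, just as if $w_G$ had been known and used from the start.

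**Example 6.4. (The Gibbs sampler.)** Let $G$ be the $x$-marginal of a joint law for $(x,\theta)$, with $\theta$ in a compact rectangle. Let $w_\theta(x)$ be the conditional density of $\theta$ given $x$. Assume it is bounded above and away from zero, and Lipschitz in $\theta$ uniformly in $x$. The two-block Gibbs sampler is a design of the form (1.1).

The chain is uniformly ergodic, so (C5) holds with $\Lambda$ the stationary law of $w_\theta/G(w_\theta)$, and $r_\Lambda=1$. Equation (2.4) becomes $(I-\Pi)\psi=\bar h$, where $\Pi$ is the transition operator of $(X_t)$. For bounded $h$, Theorem 4.1 gives the asymptotic variance

$$K_\Lambda(h,h)=G(\bar h^2)+\sum_{j\ge1}G(\bar h\,\Pi^j\bar h).$$

The ordinary ergodic average has the same expression with the sum doubled, and all terms are non-negative. So Vardi's estimator removes exactly half of the variance due to autocorrelation.

**Example 6.5. (Lipschitz weights.)** Let $G$ be uniform on $[0,1]^d$, and let $\mathcal W$ consist of the $1$-Lipschitz functions with values in $[1,2]$. By (E1), $\rho_n(\mathcal P)$ has the order of the mean Wasserstein distance between $G$ and its empirical measure. That order is $(\log n/n)^{1/2}$ for $d=2$ (Ajtai, Komlós and Tusnády, 1984) and $n^{-1/d}$ for $d\ge3$ (Dudley, 1969).

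For $d=1$ the class is Donsker and Theorem 4.1 applies. For $d\ge2$, Theorem 5.1 shows that the central limit theorem fails for some set $A$ and some convergent two-stage design. For $d\ge3$, the best rate that holds for all sets and all anchored designs is $n^{-1/d}$, although half of the data form a random sample from $G$.
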